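# Lower Bounds for Scalable Kernel Methods via Self-Correcting Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable kernel methods replace the exact kernel machine by a cheaper predictor, in the hope that test error will not suffer. Can this hope be turned into a guarantee? We show that it cannot, unless the Strong Exponential Time Hypothesis fails. For every learner with polynomial training time and amortized prediction time $n^{1-\delta}$, there are distributions on which it is essentially no better than guessing, while the exact Gaussian support vector machine (SVM) is perfect after $n$ examples. The same holds for kernel ridge regression (KRR). The exponent is tight, the data lie in the unit ball of polylogarithmic dimension, and the learner may use any representation.

We then ask only for the usual worst-case rate of generalization. Under the hyperclique hypothesis, excess absolute risk $O(1/\sqrt n)$ still cannot be had at $dn^{1/7-\delta}$ operations per prediction, and no polynomial rate can be had in nearly linear total time. Finally, we prove unconditionally that in high dimension, matching the exact SVM requires $\Omega(nd/\log n)$ bits of memory.

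## 1 Introduction

A kernel machine trained on $n$ points in $\mathbb R^d$ stores $O(nd)$ numbers and spends $O(nd)$ operations on each prediction. Labeling $n$ new points therefore takes quadratic time. Dai et al. [1] asked whether the poor scalability of kernel methods is inherent. What matters for this question is test error: a fast method may depart from the kernel machine in any way, provided that it predicts as well.

One family of fast methods reduces the number of features. It includes the Nyström method [2], random features [3] and doubly stochastic gradients [1], which also remove the factor $d$ from the memory. For the square loss, about $\sqrt n$ features preserve the worst-case rate $O(1/\sqrt n)$ [4, 5]. A second family speeds up the evaluation of the kernel expansion, by series expansions [6], by hashing [7, 8], or by discarding support vectors [9].

Known lower bounds do not say how far such methods can go. Cesa-Bianchi, Mansour and Shamir [10] and Fernández, Woodruff and Yasuda [11] bound the number of kernel entries that an algorithm must read. This does not constrain algorithms that use the coordinates of the data. The closest result to ours is that of Backurs, Indyk and Schmidt [12]. Under the Strong Exponential Time Hypothesis (SETH), they show that approximating the optimal value of the Gaussian SVM within a factor $1+\exp(-\omega(\log^2 n))$ takes nearly quadratic time. There are related bounds for kernel sums and matrix products [13, 14]. These results concern numerical error on worst-case inputs. A learner never has to compute such quantities, and it may err on a constant fraction of its test points.

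We prove lower bounds on test error itself. They rest on two observations:

(i) a few symmetrically placed examples force the Gaussian kernel machine to compute a prescribed multilinear form exactly; and

(ii) predictors with a slight advantage on the sign of a suitable form can be corrected into an exact evaluator, at almost no extra cost per prediction.

The resulting bounds have the following features.

**Generality.** The learner may output a neural net, a hash table or any other data structure. It may use any polynomial amount of data and training time, and it may process test points in large batches.

**Tight cost of matching the exact machine.** Under SETH, any polynomial saving in prediction time can raise the test error from essentially zero to that of a trivial predictor (Theorem 4).

**Hardness at the worst-case rate.** Under the hyperclique hypothesis, even the standard norm-based guarantees require superlinear total time (Theorem 5). For methods that accept an arbitrary shift-invariant kernel, SETH gives larger exponents (Theorem 6).

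**Memory.** A learner that matches the exact SVM must store almost as many bits as the support vectors have coordinates (Theorem 7).

To our knowledge, these are the first superlinear time lower bounds for generalization with the Gaussian kernel that restrict neither the learner's representation nor its access to the examples.

Several of our tools are classical. Self-correction of polynomials goes back to Lipton [15], and it was used for fine-grained average-case hardness in [16, 17]. Combining a learner with self-correction is an idea of Impagliazzo and Wigderson [18]. We also use boosting [19, 20].

Sections 2 and 3 develop the two observations. Sections 4 and 5 state the lower bounds and compare them with upper bounds. Full proofs are in the appendix.

## 2 Duality between Kernel Machines and Multilinear Forms

Let $k(x,x')=\exp(-\|x-x'\|^2/2)$, and let $\mathcal H$ be its reproducing kernel Hilbert space. We write $\log$ for the logarithm to base 2. The *exact kernel machine* with parameter $C$ is
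$$\hat f=\arg\min_{f\in\mathcal H}\ \tfrac12\|f\|_{\mathcal H}^2+C\sum_{i=1}^n l(f(x_i),y_i).\tag{1}$$
The hinge loss gives the SVM. The loss $\frac12(f(x)-y)^2$ gives KRR, which is also the posterior mean in Gaussian process regression with noise variance $1/C$.

Divide a set of variables into $r$ disjoint blocks. A *form* of degree $r$ is a polynomial
$$Q(u)=\sum_{a\in\mathcal A}\pm\, u_{a_1}\cdots u_{a_r},$$
where $\mathcal A$ is a set of tuples with $a_j$ in block $j$. Its *size* is $|\mathcal A|$. Its *anchors* are the $2^r|\mathcal A|$ vectors
$$z_{a,\sigma}=\sum_{j=1}^r\sigma_je_{a_j},\qquad a\in\mathcal A,\ \sigma\in\{\pm1\}^r.$$
Exactly one monomial is nonzero at an anchor $z$, so $Q(z)=\pm1$. For a scale $\rho>0$, put
$$\beta=(1-e^{-2\rho^2})^{-r},\qquad f_Q=\beta\sum_{\text{anchors }z}Q(z)\,k(\rho z,\cdot).$$

**Lemma 1.** *For every vector $u$ with entries in $\{0,\pm1\}$,*
$$f_Q(\rho u)=e^{\rho^2(r-\|u\|^2)/2}\,Q(u).\tag{2}$$
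*Moreover, $\|f_Q\|_{\mathcal H}^2=2^r|\mathcal A|\beta$. Suppose that a sample contains every labeled anchor $(\rho z,Q(z))$, and that all its points satisfy $yf_Q(x)\ge1$. Then the SVM returns $f_Q$ for every $C\ge\beta$.*

*Proof.* For a fixed tuple $a$,
$$\sum_\sigma\Big(\prod_j\sigma_j\Big)k(\rho z_{a,\sigma},\rho u)=e^{-\rho^2(r+\|u\|^2)/2}\prod_j2\sinh(\rho^2u_{a_j}).$$
Since $\sinh(\rho^2t)=t\sinh\rho^2$ for $t\in\{0,\pm1\}$, this gives (2). In particular $f_Q(\rho z)=Q(z)$ at every anchor, and the norm follows from the reproducing property.

Give one copy of each anchor the dual variable $\beta\le C$, and give every other example the dual variable 0. All margins are at least 1, with equality wherever the dual variable is positive. These are the optimality conditions of the strictly convex problem (1). ∎

We usually pad the variables with zeros to dimension $d\ge2$ and take $\rho=d^{-1/2}$. Then all points $\rho u$ lie in the unit ball, $\beta\le d^r$, and the exponential factor in (2) is at least $e^{-1/2}>1/2$.

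## 3 Self-Correcting Predictors

A *learner* consists of two procedures on a random access machine. The training procedure is randomized, draws independent examples, and outputs a string $h$. The prediction procedure maps $h$ and a list of points to values $h(x)$, each depending only on $h$ and $x$. Random seeds may be stored in $h$.

The learner has *cost* $(T,\tau)$ if training takes time $T$ and predicting on $L$ points takes time $T+L\tau$. We count bit operations, since polylogarithmic factors play no role in our time bounds. A method that trains and then labels $n$ points in total time $T$ has cost $(O(T),O(T/n))$.

Let $P$ be a form of degree $r$ in $D$ variables, of size at most $s$, with all coefficients $+1$. We will use a learner to evaluate $P$ modulo 2 on $\{0,1\}^D$. The first step is to express comparisons with a threshold as a form. Fix an integer constant $G\ge4$, and let $m=\lceil(48Gs+1)^{1/r}\rceil$.

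**Lemma 2.** *There is a form $Q$ of degree $r$ and size $O(r2^rs)$, in $D'=4D+r^2m$ variables, and an encoding $\psi(u,t)\in\{0,\pm1\}^{D'}$, such that*
$$Q(\psi(u,t))=4P(u)-t$$
*for all $u\in\{0,1\}^D$ and all integers $|t|\le48Gs$. The encoding takes time $D'\operatorname{polylog}(sD')$.*

*Proof.* Add four copies of $P$ on disjoint variables, each set to $u$, and subtract
$$\sum_{i=0}^{r-1}\prod_{j=1}^r(w_{i,j,1}+\dots+w_{i,j,m}).$$
Write $t=\pm\sum_{i<r}t_im^i$ in base $m$. Each term $\pm t_im^i$ is a product of $r$ integers in $[-m,m]$, so it is the value of the $i$th product for suitable $w$. The size is at most $4s+rm^r$, and $m^r\le2^r(48Gs+1)$. ∎

**Comparison tasks.** Let $\Delta_0$ be the power of two in $[s,2s)$. A *task* is a pair $(\Delta,i)$, where $\Delta\in\{1,2,4,\dots,\Delta_0\}$ and $1\le i\le4G+2$, and where $i\ge G$ unless $\Delta=1$. There are $\Gamma=O(\log 2s)$ tasks.

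Let $g_\Delta(u)=\Delta\lfloor P(u)/\Delta\rfloor$. The points of the task are
$$\psi\big(u,\ 4g_\Delta(u)\pm2i\Delta\big),\qquad u\in\{0,1\}^D,$$
each labeled by the sign of $Q$. Its *reference distribution* takes $u$ and the sign uniformly at random. We have $0\le P-g_\Delta<\Delta$, and $P=g_1$. Hence every point of the task satisfies
$$|Q|\ge2\qquad\text{and}\qquad 1-\frac2G\le\frac{|Q|}{2i\Delta}\le1+\frac2G.\tag{3}$$

**Algorithm 1: Prepare$(P)$.** For each task $(\Delta,i)$:

1. Sample from the reference distribution, computing points and labels directly from $P$.
2. Boost the learner on this sample, obtaining a majority vote $h_{\Delta,i}$.

**Algorithm 2: Estimate$(u)$.** Set $\hat P=0$. For $\Delta=\Delta_0,\Delta_0/2,\dots,1$:

1. Take as candidates the multiples of $\Delta$ within $(2G+1)\Delta$ of $\hat P$.
2. For all candidates $g$ and $g'=g+i\Delta$ such that $(\Delta,i)$ is a task, evaluate $h_{\Delta,i}(\psi(u,2g+2g'))$. If it is positive, $g'$ defeats $g$. Otherwise $g$ defeats $g'$.
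3. Let $\hat P$ be an undefeated candidate, or any candidate if there is none.

Return $\hat P$.

Algorithm 2 returns $P(u)$ on most inputs, and multilinearity corrects the rest modulo 2.

**Lemma 3.** *Fix $\gamma\in(0,1/2)$. Suppose that we have one of the following.*

*(a) A learner of cost $(T,\tau)$ which, when told the task, has expected error at most $1/2-\gamma$ on every distribution over the labeled points of that task.*

*(b) A predictor of cost $(T,\tau)$ that returns $P(u)$ on all but a $2^{-r}/50$ fraction of $\{0,1\}^D$.*

*Then for any list of $L$ inputs, all values $P(u)\bmod2$ can be computed with probability at least $0.9$ in time*
$$2^{O(r)}\Big[(T+\tau+s+D')^{O(1)}+L(\tau+D')\operatorname{polylog}(LTsD')\Big].\tag{4}$$
*The exponents in (4) are absolute constants.*

The proof is in Appendix A. The training time $T$ enters the cost per input only through its logarithm. This is why polynomial preprocessing cannot help the learner.

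## 4 Theoretical Limits

We use two standard assumptions about randomized algorithms with error probability at most $1/3$.

**A. Orthogonal vectors.** For every $\delta>0$ there is a $c_0\ge1$ for which the following problem has no $O(M^{2-\delta})$ algorithm: given two sets of $M$ vectors in $\{0,1\}^{\lceil c_0\log M\rceil}$, decide whether a vector of the first is orthogonal to a vector of the second. This follows from randomized SETH [21].

**B. Hypercliques.** For every fixed $N\ge4$ and $\delta>0$, there is no $O(v^{N-\delta})$ algorithm that detects an $N$-clique in a 3-uniform hypergraph on $v$ vertices. This holds unless Max-3-SAT has an algorithm exponentially faster than exhaustive search [22].

**Theorem 4 (Matching the exact machine).** *Assume A, and let $d=\lceil\log n\rceil^4$. For all $c_1\ge1$ and $\delta\in(0,1)$ there is a constant $c$ such that the following holds for every $\gamma\in(0,1/2)$. Take any learner which, given $n$, has cost $(n^{c_1},n^{1-\delta})$. For each item below and infinitely many $n$, there is a distribution with the stated properties. The exact machine is trained on $n$ examples.*

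*(i) The inputs lie in the unit ball of $\mathbb R^d$. For every $C\ge n^c$, the SVM has zero hinge risk with probability at least $1-1/n$. The learner's expected classification error exceeds $1/2-\gamma$.*

*(ii) The inputs lie in the unit ball of $\mathbb R^d$, and $|y|\le1$. With $C=n^c$, KRR has mean squared error at most $1/n$ with probability at least $1-1/n$. The learner's expected mean squared error exceeds $1-\gamma$.*

*(iii) The inputs are integer vectors in $\mathbb R^d$ with polylogarithmic entries. For every $C\ge2$, the SVM has expected classification error at most $1/n$. The learner's exceeds $1/2-\gamma$.*

*Proof sketch.* The number of vectors in a group of size $s$ that are orthogonal to a query is a form of degree $o(\log s)$. It has $s^{1+o(1)}$ anchors, so by Lemma 1 the exact machine learns every comparison task from about $s$ examples. A learner that matched it would answer each query in time $s^{1-\Omega(1)}$, by Lemma 3. We make the groups small enough that training time is negligible. See Appendix B. ∎

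Theorem 4 compares the learner with the exact machine on each distribution. There the SVM of part (i) generalizes because it has few support vectors, as in the classical leave-one-out bound [23]. Most analyses of fast methods promise less, namely a bound in terms of the norm of the target. We consider two weak guarantees of this kind. In both, the inputs lie in the unit ball of $\mathbb R^d$ and the learner is given $B\ge1$.

**Margin problem.** If $yf(x)\ge1$ almost surely for some $\|f\|_{\mathcal H}\le B$, achieve expected classification error at most $0.49$.

**Regression problem.** If $\mathbb E[y\mid x]=f(x)$ and $|y-f(x)|\le1/B$ for some $\|f\|_{\mathcal H}\le1$, achieve $\mathbb E|h(x)-y|\le2/B$.

**Theorem 5 (Norm-based guarantees).** *Assume B. Let $q$ be a prime, let $b\ge1$, and let*
$$0<\theta<\frac1{q+2}\Big(1-\frac{b(q+1)}{q^2+q+1}\Big).$$
*Neither problem has a learner of cost $(\operatorname{poly}(d,B),\,O(d^bB^{2\theta}))$. In particular, for $b=1$ every $\theta<1/7$ is excluded, and for every $b$ some $\theta>0$ is excluded.*

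*Proof sketch.* The reduction for Theorem 4 does not apply here. Its norm can exceed the size of the instance, so we could not afford to train the learner. In a 3-uniform hypergraph, however, a hyperedge that meets a query clique contains at most two other vertices. The lines of a projective plane cover all such pairs. This yields a form whose norm does not depend on the size of the query clique, which we are then free to enlarge. See Appendix C. ∎

Methods such as [1] take the distribution of the frequencies as an input. Consider the shift-invariant kernels
$$k_\omega(x,x')=\frac1p\sum_{j=1}^p\cos\big(\pi\langle\omega_j,x-x'\rangle\big),\tag{5}$$
given by a list of integer vectors $\omega_j$.

**Theorem 6 (General-purpose methods).** *Assume A, and let $b\ge1$ and $\delta\in(0,1)$. No learner solves the regression problem for all kernels (5) with cost $(\operatorname{poly}(d,p,B),\,O(d^b(p+B)^{1-\delta}))$.*

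**Remarks.** The errors $1/2$ and $1$ in Theorem 4 are attained by guessing and by predicting zero. The time exponent is attained by the exact machine. Thus neither can be improved. Parts (i) and (ii) use unit bandwidth and predictions of constant size, but weak regularization. Part (iii) allows constant $C$, but its decision values are very small. In part (iii) the Gram matrix of the distinct training points is close to the identity, so the SVM can also be trained in time $\tilde O(n^2)$.

## 5 Computation, Memory and Statistics: What Cannot Be Traded

We first express Theorems 5 and 6 in terms of the sample size. A learner with excess hinge risk $O(B/\sqrt n)$ over the ball of radius $B$ solves the margin problem with $n=O(B^2)$. A learner with excess risk $O(1/\sqrt n)$ over the unit ball solves the regression problem with $n=O(B^2)$ for the absolute loss, and with $n=O(B^4)$ for the square loss.

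Table 1 lists the resulting times per prediction. Every lower bound allows polynomial training time.

**Table 1: Time per prediction.**

| Guarantee | Kernel | Standard methods | Ruled out | Assumption |
|---|---|---|---|---|
| Test error of the exact machine | Gaussian | $O(dn)$ | $\operatorname{poly}(d)\,n^{1-\delta}$ | A |
| Rate $n^{-1/2}$, hinge or absolute loss | Gaussian | $O(dn)$ | $dn^{1/7-\delta}$ | B |
| Rate $n^{-1/2}$, square loss | Gaussian | $\tilde O(d\sqrt n)$ | $dn^{1/14-\delta}$ | B |
| Any polynomial rate, any of these losses | Gaussian | $O(dn)$ | $\operatorname{poly}(d)\,n^{o(1)}$ | B |
| Rate $n^{-1/2}$, absolute loss | Any kernel (5) | $O(dn)$ | $\operatorname{poly}(d)\,n^{1/2-\delta}$ | A |
| Any polynomial rate, regression | Any kernel (5) | $O(dp)$ | $\operatorname{poly}(d)\,p^{1-\delta}$ | A |

We turn to memory. Doubly stochastic gradients keep $n$ numbers after $n$ steps, where the exact machine keeps $nd$. This saving can also cost all of the accuracy. The next result needs no complexity assumption. It is in the spirit of the memorization bounds of Brown et al. [24], but its benchmark is the SVM itself.

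**Theorem 7 (Memory).** *Fix an integer $r\ge1$ and $\gamma\in(0,1/2)$. Let $n$ be large and let $d\ge n^{1/r}$. Consider the distributions on the unit ball of $\mathbb R^d$ for which the hard-margin SVM, trained on $n$ examples, has zero hinge risk with probability at least $1-1/n$. A learner with expected error at most $1/2-\gamma$ on all of them needs $\Omega(nd/\log n)$ bits for its output. This holds with unlimited time and data, and with free random seeds independent of the data.*

## 6 Discussion

Under standard complexity assumptions, kernel methods cannot be scaled up at no statistical cost. The test error of the exact Gaussian machine costs quadratic total time, and even its worst-case guarantees cost superlinear time. A nearly linear method with a polynomial rate must therefore use further properties of the data, such as low intrinsic dimension.

Three limitations remain. First, the exponents in Theorem 5 do not match the upper bounds in Table 1, and we do not claim that they are optimal. Second, our bounds charge for training and prediction together. They do not exclude fast training followed by slow prediction. Third, our model does not include transductive methods whose prediction at one point depends on the other test points.

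## References

[1] B. Dai, B. Xie, N. He, Y. Liang, A. Raj, M.-F. Balcan, L. Song. Scalable kernel methods via doubly stochastic gradients. NIPS, 2014.

[2] C. Williams, M. Seeger. Using the Nyström method to speed up kernel machines. NIPS, 2000.

[3] A. Rahimi, B. Recht. Weighted sums of random kitchen sinks. NIPS, 2008.

[4] A. Rudi, L. Rosasco. Generalization properties of learning with random features. NIPS, 2017.

[5] A. Rudi, L. Carratino, L. Rosasco. FALKON: An optimal large scale kernel method. NIPS, 2017.

[6] L. Greengard, J. Strain. The fast Gauss transform. SIAM J. Sci. Stat. Comput., 1991.

[7] M. Charikar, P. Siminelakis. Hashing-based-estimators for kernel density in high dimensions. FOCS, 2017.

[8] P. Indyk, M. Kapralov, K. Sheth, T. Wagner. Improved algorithms for kernel matrix-vector multiplication under sparsity assumptions. ICLR, 2025.

[9] A. Cotter, S. Shalev-Shwartz, N. Srebro. Learning optimally sparse support vector machines. ICML, 2013.

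[10] N. Cesa-Bianchi, Y. Mansour, O. Shamir. On the complexity of learning with kernels. COLT, 2015.

[11] M. Fernández, D. Woodruff, T. Yasuda. Tight kernel query complexity of kernel ridge regression and kernel k-means clustering. ICML, 2019.

[12] A. Backurs, P. Indyk, L. Schmidt. On the fine-grained complexity of empirical risk minimization: Kernel methods and neural networks. NIPS, 2017.

[13] J. Alman, Y. Guan. Finer-grained hardness of kernel density estimation. CCC, 2024.

[14] R. Shah, S. Silwal, H. Xu. Even faster kernel matrix linear algebra via density estimation. arXiv:2510.02540, 2025.

[15] R. Lipton. New directions in testing. In *Distributed Computing and Cryptography*, 1991.

[16] M. Ball, A. Rosen, M. Sabin, P. Vasudevan. Average-case fine-grained hardness. STOC, 2017.

[17] E. Boix-Adserà, M. Brennan, G. Bresler. The average-case complexity of counting cliques in Erdős–Rényi hypergraphs. FOCS, 2019.

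[18] R. Impagliazzo, A. Wigderson. Randomness vs. time: De-randomization under a uniform assumption. FOCS, 1998.

[19] R. Schapire. The strength of weak learnability. Machine Learning, 1990.

[20] Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. JCSS, 1997.

[21] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. Theoretical Computer Science, 2005.

[22] A. Lincoln, V. Vassilevska Williams, R. Williams. Tight hardness for shortest cycles and paths in sparse graphs. SODA, 2018.

[23] V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

[24] G. Brown, M. Bun, V. Feldman, A. Smith, K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? STOC, 2021.

[25] A. Fan, P. Koutris, H. Zhao. The fine-grained complexity of Boolean conjunctive queries and sum-product problems. ICALP, 2023.

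# Appendix

## A Proof of Lemma 3

We first show that (a) yields a predictor as in (b). We may assume that $T$ exceeds any fixed constant.

### A.1 Error on a single task

Put $\eta=1/(100\cdot2^r\Gamma)$ and $\gamma'=\gamma/2$. Draw $W=\lceil(T/\eta)^2\rceil$ examples from the reference distribution, each with initial weight 1.

In each round, run the learner on the weighted sample until it returns a classifier with weighted error at most $1/2-\gamma'$. By Markov's inequality, each attempt succeeds with probability at least $\gamma$. Then multiply the weight of every correctly classified example by $1-\gamma'$.

After $J$ rounds, the total weight is at most $W(1-\gamma'/2-\gamma'^2)^J$. An example that was classified correctly at most $J/2$ times has weight at least $(1-\gamma')^{J/2}$. Also,
$$(1-\gamma'/2-\gamma'^2)^2\le1-\gamma'-\gamma'^2\le(1-\gamma')e^{-\gamma'^2}.$$
So for $J=\lfloor2\ln W/\gamma'^2\rfloor+1$ no such example exists, and the majority vote is correct on the whole sample.

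Each classifier is described by at most $T$ bits, so there are at most $2^{(T+1)J}$ possible votes. The probability that one with reference error above $\eta$ fits the sample is at most $2^{(T+1)J}e^{-\eta W}\le\eta$. Thus, with probability at least $0.99$, every $h_{\Delta,i}$ has reference error at most $\eta$.

We stop if the total number of attempts exceeds $100\Gamma J/\gamma$, which has probability at most $0.01$. The time spent is within the first term of (4).

### A.2 Error on a random input

For all but a $2\eta\Gamma=2^{-r}/50$ fraction of inputs $u$, every classifier is correct on both points of its task that come from $u$. Fix such an input.

We claim that $|\hat P-P(u)|\le2G\Delta$ at the start of the round with scale $\Delta$. This holds initially. If it holds in a given round, then $g_\Delta(u)$ is a candidate. Every comparison involving $g_\Delta(u)$ is made at one of the task points that come from $u$, so $g_\Delta(u)$ wins all its comparisons.

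An undefeated candidate therefore exists, and any such candidate is within $(G-1)\Delta$ of $g_\Delta(u)$. The new error is at most $G\Delta$, which proves the claim. When $\Delta=1$ all pairs are compared, so Algorithm 2 returns $g_1(u)=P(u)$.

On any input, all candidates have absolute value at most $2(2G+1)\Delta_0$. All thresholds are therefore within the range of Lemma 2.

### A.3 Error on a worst-case input

Given $u$, draw $w$ uniformly from $\{0,1\}^D$. For $S\subseteq\{1,\dots,r\}$, let $u_S$ agree with $u$ on the blocks in $S$ and vanish elsewhere. Since $P$ is linear in each block,
$$P(u)\equiv\sum_SP(w\oplus u_S)\pmod2.$$
Each $w\oplus u_S$ is uniform, so all $2^r$ values are computed correctly with probability at least $0.98$. A majority over $O(\log 2L)$ independent choices of $w$ is then correct on all $L$ inputs with probability at least $0.99$.

We run all evaluations together, scale by scale, so that each classifier is called on a single list. This gives (4). ∎

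## B Proof of Theorem 4

Suppose that one of the three items fails for all large $n$. The learner then meets the corresponding error bound on every distribution with the stated properties. We derive a contradiction with Assumption A.

Let $\epsilon\in(0,1/4)$ be a small constant depending only on $c_1$, to be chosen in B.5. Let $c_0$ be given by Assumption A for the saving $\epsilon\delta/4$, and put $c=10c_0/\epsilon+6$.

### B.1 The form

Take an instance of size $M$, with $M$ large. Remove duplicates from the first set and split it into $O(M/s)$ groups of at most $s=\lceil M^\epsilon\rceil$ vectors. Keep each vector independently with probability $1/2$.

Pad with zeros and cut the coordinates into $r$ pieces of length $\lceil\log\log M\rceil$. Then $r\le(c_0+o(1))\log M/\log\log M$, so $2^r=M^{o(1)}$. Block $j$ has one variable for each possible value of piece $j$. For each group, let $P$ have one monomial for each kept vector, namely the product of the variables of its pieces.

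Encode a vector of the second set as follows. A variable in block $j$ is 1 exactly when its value is orthogonal to piece $j$ of that vector. Then $P(u)$ counts the kept vectors in the group that are orthogonal to it.

Let $Q$ be given by Lemma 2. Here $m\le1+M^{1/r}=O(\log M)$. So $Q$ has $D'=O(\log^3M)$ variables and at most $sM^{o(1)}$ anchors. Set $n=\lceil s^{1+\delta/2}\rceil$. For large $M$,
$$D'=o(d),\qquad d^r\le M^{4c_0+o(1)}\le n^{5c_0/\epsilon}.\tag{6}$$

Fix a task and a distribution $\mu$ on its points. Let $\mu^+$ draw a uniformly random anchor with probability $\gamma/2$, and draw from $\mu$ otherwise. By a union bound, $n$ draws from $\mu^+$ contain every anchor with probability at least $1-1/(2n)$.

In each case below we use $\mu^+$ to verify hypothesis (a) of Lemma 3. We take $G=\lceil96/\gamma\rceil$.

### B.2 Support vector machines in the unit ball

Let $\rho=d^{-1/2}$. Draw $u$ from $\mu^+$ and present the example $(\rho u,\operatorname{sign}Q(u))$. By (2) and (3), $yf_Q(x)\ge1$ on the whole support. By (6), $\beta\le n^c$. Lemma 1 shows that the SVM returns $f_Q$ whenever all anchors are present, and $f_Q$ has zero hinge risk.

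The learner therefore has expected error at most $1/2-\gamma$ on this distribution. Its expected error on $\mu$ is at most
$$\frac{1/2-\gamma}{1-\gamma/2}\le\frac12-\frac\gamma2.$$

### B.3 Ridge regression

Use the same inputs, and put $f=f_Q/(2i\Delta(1+3/G))$. Let $y$ be a rounding of $f(x)$ with error at most $n^{-c}$ and $|y|\le1$. By (6), the exponential factor in (2) is $1\pm o(1)$. So $|f|\le1$ on the support, and (3) gives $|y|\ge1-6/G$ on the points of the task.

Suppose that the sample contains every anchor. Let $\Phi:\mathcal H\to\mathbb R^n$ be evaluation on the sample, let $K=\Phi\Phi^*$, and let $\lambda=1/C=n^{-c}$. Then $f=\Phi^*\alpha$ with $\|\alpha\|_2\le\beta\sqrt n$. The label vector is $K\alpha+e$ with $\|e\|_2\le\lambda\sqrt n$. Hence
$$\hat f-f=\Phi^*(K+\lambda I)^{-1}(e-\lambda\alpha).$$
Since $\|\Phi^*(K+\lambda I)^{-1}\|\le1/(2\sqrt\lambda)$, we get
$$\sup_x|\hat f(x)-f(x)|\le\|\hat f-f\|_{\mathcal H}\le\beta\sqrt{\lambda n}\le n^{-2}.$$
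Thus KRR has mean squared error at most $1/n$.

The learner therefore has expected mean squared error at most $1-\gamma$, and at most $1-\gamma/2$ on $\mu$. Clip $h$ to $[-1,1]$, which cannot increase this error. Replacing $y$ by $\sigma=\operatorname{sign}y$ changes the squared error by at most $24/G\le\gamma/4$. So $\mathbb E(h-\sigma)^2\le1-\gamma/4$, which implies $\mathbb E[h\sigma]\ge\gamma/8$.

Draw $U$ uniformly from $[-1,1]$. The classifier $\operatorname{sign}(h-U)$ has expected error at most $1/2-\gamma/16$ on $\mu$. With $U$ drawn from a sufficiently fine fixed grid, the error is at most $1/2-\gamma/20$.

### B.4 Support vector machines with constant $C$

Now take $\rho=\lceil\log n\rceil$, $\ell=\rho^2$ and $R=\rho^4$. Put $\xi=\exp(-R^2\ell/4)$. Present an anchor $z$ as $(\rho z,0)$. Present a draw $u$ from $\mu$ as $(\rho u,R\zeta)$, where $\zeta\in\{\pm1\}^\ell$ is a fresh uniform *tag*. The labels are the signs of $Q$. The dimension $D'+\ell$ is at most $d$.

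By Hoeffding's inequality, the tags of the training points and of one test point have pairwise inner products at most $\ell/4$, except with probability $(n+1)^2e^{-\ell/32}\le1/(2n)$. Assume this, and assume that all anchors are present. The kernel value between two tagged points is then at most $\xi^3$. Between an anchor and a tagged point it is $\xi^2k(\rho z,\rho u)$.

Let $K$ be the Gram matrix of the distinct training points. Obtain $K^\circ$ from $K$ by setting to zero all off-diagonal entries that involve a tagged point. In the maximum row sum norm, $\|K-I\|\le1/2$ and $\|K-K^\circ\|\le n\xi^2$.

By Lemma 1, the system $K^\circ\alpha^\circ=y$ is solved by $\alpha^\circ_j=\beta y_j$ on anchors and $\alpha^\circ_j=y_j$ on tagged points. Here $\beta=1+o(1)$. Therefore $\alpha=K^{-1}y$ satisfies
$$\|\alpha-\alpha^\circ\|_\infty\le4n\xi^2.$$
In particular $0<y_j\alpha_j\le2$, and all margins equal 1. So $\alpha$ gives the SVM solution for every $C\ge2$.

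This solution classifies all anchors correctly. At a tagged test point,
$$\big|\xi^{-2}\hat f(\rho u,R\zeta)-f_Q(\rho u)\big|\le4n^2\xi^2+2n\xi.$$
By (2) and (3), $|f_Q(\rho u)|\ge e^{-\rho^6/2}$, whereas $\xi=e^{-\rho^{10}/4}$. The predicted sign is therefore correct, and the SVM has expected error at most $1/n$.

As in B.2, the learner has expected error at most $1/2-\gamma/2$ on tagged points. Draw one tag $\zeta$ and store it. The classifier $u\mapsto h(\rho u,R\zeta)$ has the same expected error on $\mu$.

### B.5 Running time

For each group, apply Lemma 3 to the $M$ vectors of the second set. Take the first vector whose count is reported to be odd, if there is one, and check it directly against the group. Answer yes only if an orthogonal pair is found.

This algorithm has no false positives. If an orthogonal pair exists, the corresponding count is odd with probability $1/2$. Given this, all answers for that group are correct with probability at least $0.9$. Two independent runs therefore succeed with probability above $2/3$.

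The first term of (4) is $n^{O(c_1)}M^{o(1)}$, with an absolute implied constant in the exponent. Choose $\epsilon$ so that this is at most $M$. The choice does not depend on $c_0$ or $c$. The second term is at most $M^{1+o(1)}s^{1-\delta/2}$. Summing over $O(M/s)$ groups gives time $M^{2-\epsilon\delta/2+o(1)}$, which contradicts Assumption A. ∎

## C Proofs of Theorems 5 and 6

### C.1 From regression to evaluation

Suppose that $\|f\|_{\mathcal H}\le1$ and that
$$P(u)=B_0\,\phi(u)f(\rho u)\qquad\text{for all }u\in\{0,1\}^D,\tag{7}$$
where $B_0\ge1$ and $0<\phi(u)\le e^{1/2}$ is an easily computed factor. Let $B=\lceil10^5\,2^rB_0\rceil$.

Give a learner for the regression problem the inputs $\rho u$, with $u$ uniform. Obtain the labels by unbiased random rounding of $f(\rho u)$ to multiples of $1/B$. This can be simulated in polynomial time with negligible total variation error. The learner achieves $\mathbb E|h-f|\le3/B$.

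Rounding $B_0\phi(u)h(\rho u)$ to the nearest integer gives $P(u)$ whenever $|h-f|\le1/(4B_0)$. Since $e^{1/2}/4<1/2$, finite precision suffices. The expected fraction of inputs on which this fails is at most $12B_0/B$. By Markov's inequality, hypothesis (b) of Lemma 3 holds with probability at least $0.99$.

### C.2 The Gaussian kernel

Let $r=q^2+q+1$. The projective plane of order $q$ has points $1,\dots,r$ and lines $\Lambda_1,\dots,\Lambda_r$. Each line has $q+1$ points, and any two points lie on a line. Grouping vertices in this way is an instance of the clique embedding method; see [22, 25].

Take a 3-uniform hypergraph with vertex set $V$, where $|V|=v$. Block $j$ has one variable for each map $\Lambda_j\to V$. For each ordered $r$-clique $X:\{1,\dots,r\}\to V$, form the product of the variables $X|_{\Lambda_1},\dots,X|_{\Lambda_r}$. These monomials are distinct. Let $P$ contain each of them independently with probability $1/2$.

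Encode an ordered $(N-r)$-clique $Y$ as follows. A variable is 1 exactly when its $q+1$ vertices and those of $Y$ are distinct and together form a clique. Every triple in $X\cup Y$ either lies in $X$, or has at most two vertices in $X$. In the second case those vertices are indexed by points of a common line. Hence $P(u)$ counts the retained cliques $X$ for which $X\cup Y$ is an $N$-clique. Computing the encoding takes $O(v^{q+1})$ steps.

Take $s=v^r$ and $G=4$. Both $P$ and the form $Q$ of Lemma 2 have size $O(v^r)$ and $O(v^{q+1})$ variables. Pad to a square dimension $d=O(v^{q+1})$, and let $\rho=d^{-1/2}$. By Lemma 1, the norms of $f_P$ and $f_Q$ are at most some $B_0$ with
$$B_0^2=O(v^rd^r)=O(v^{r(q+2)}).$$

By (2) and (3), $f_Q$ separates every task with margin 1. So a learner for the margin problem, run with $B=B_0$, gives hypothesis (a) of Lemma 3. Also, $f=f_P/B_0$ satisfies (7). So a learner for the regression problem, run with $B=O(B_0)$, gives hypothesis (b).

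In both cases, the condition on $\theta$ gives
$$\tau+d=O\big(v^{\,b(q+1)+\theta r(q+2)}\big)=O(v^{r-\delta})$$
for some $\delta\in(0,1)$ that does not depend on $N$.

The first term of (4) is polynomial in $v$, with an exponent that does not depend on $N$. Choose $N$ so large that this term is $O(v^{N-1})$. Apply Lemma 3 to the at most $v^{N-r}$ cliques $Y$, and check directly whether the first one reported odd extends to an $N$-clique.

As in B.5, there are no false positives, and an existing clique is found with constant probability. A constant number of repetitions takes time $\tilde O(v^{N-\delta})$, which contradicts Assumption B. ∎

### C.3 General shift-invariant kernels

Take the form $P$ of B.1, skipping any group in which no vector was kept. Let $\mathcal A$ be its set of tuples. Let $d=\lceil\log M\rceil^4$ and $\rho=d^{-1/2}$. Use the $p=2^r|\mathcal A|$ integer frequencies
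$$\omega_{a,S}=\rho^{-1}\sum_{j\in S}e_{a_j},\qquad a\in\mathcal A,\ S\subseteq\{1,\dots,r\}.$$
The function
$$f(x)=\frac1p\sum_{a,S}(-1)^{|S|}\cos\big(\pi\langle\omega_{a,S},x\rangle\big)$$
has norm at most 1 for the kernel (5).

Expanding $\prod_j(1-(-1)^{u_{a_j}})/2$ shows that $P(u)=|\mathcal A|f(\rho u)$. This is (7) with $B_0=|\mathcal A|$, so $p+B\le sM^{o(1)}$. The assumed learner then has prediction time at most $s^{1-\delta}M^{o(1)}$. The argument of B.5, with hypothesis (b) supplied by C.1, contradicts Assumption A. ∎

## D Proof of Theorem 7

Put
$$m=\Big\lfloor\frac d{r+1}\Big\rfloor,\qquad s=\Big\lfloor\frac{\gamma n}{2^{r+2}\ln n}\Big\rfloor,\qquad\rho=\frac1{2r},\qquad\eta=\frac1{4m}.$$
Use $r+1$ blocks of $m$ coordinates. For large $n$ we have $m^r\ge s$, so we can fix a set $\mathcal A$ of $s$ tuples in the first $r$ blocks. Attach a vector $w_a\in\{\pm1\}^m$ to each $a\in\mathcal A$.

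The distribution has two parts, each uniform and each contained in the unit ball.

- With probability $\gamma$, draw an anchor $(\rho z_{a,\sigma},\sigma_0\eta w_a)$, where $\sigma_0=\pm1$. Its label is $\sigma_0\prod_{j=1}^r\sigma_j$.
- Otherwise, draw a point $(\rho z_{a,\mathbf 1},e_i/2)$. Its label is $w_{a,i}$.

Let $f$ be the sum of $y\,k(x,\cdot)$ over the anchors, multiplied by $\beta/(1-e^{-2\eta^2m})$. The computation in Lemma 1 gives
$$f(\rho z_{a,\sigma},x')=\Big(\prod_{j=1}^r\sigma_j\Big)e^{(\eta^2m-\|x'\|^2)/2}\,\frac{\sinh(\eta\langle w_a,x'\rangle)}{\sinh(\eta^2m)}.$$
Every anchor has margin exactly 1. Since $\eta^2m=\eta/4$, every other point has margin at least
$$e^{-1/8}\,\frac{\sinh(\eta/2)}{\sinh(\eta/4)}\ge2e^{-1/8}>1.$$
So the hard-margin SVM returns $f$ whenever the sample contains all $2^{r+1}s$ anchors. This happens with probability at least $1-1/n$.

Now draw all the $w_a$ uniformly. On the second part of the distribution, the learner has expected error at most $(1/2-\gamma)/(1-\gamma)\le1/2-\gamma/2$. By Markov's inequality, this error is at most $1/2-\gamma/4$ with probability at least $\gamma/2$.

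Fix the free random seeds. By Hoeffding's inequality, any fixed output achieves this error with probability at most $e^{-\gamma^2sm/8}$ over the $w_a$. If the output has at most $S$ bits, a union bound gives
$$2^{S+1}e^{-\gamma^2sm/8}\ge\gamma/2.$$
Hence $S=\Omega(sm)=\Omega(nd/\log n)$. ∎
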